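\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\lgg}{\log_2}
\newcommand{\bp}{\mathbf p}
\newcommand{\Ent}{\mathrm H}
\newcommand{\Rmax}{R_{\max}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}

\title{Redundancy of Binary Fano Coding: The Optimal Slope and the Exact Worst Case for $1/4\le p_1\le0.419$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A binary Fano code is obtained by bisecting the sorted list of symbol
probabilities recursively, as evenly as possible, with ties resolved to
the left. In 2026 Szewczyk bounded its redundancy $R$ by a piecewise
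function of the largest probability $p_1$, which is exact for
$p_1\ge\frac12$ and on a short interval below $\frac13$. We lower all the
other pieces. The new bound equals the supremum of the redundancy on the
whole interval $\frac14\le p_1\le b_3\approx0.419$. This supremum is
discontinuous at $\frac14$, $\frac13$ and $\frac12$, contrary to a
conjecture. We also prove that $R<\sigma+c\,p_1$ for every source, where
$\sigma\approx0.0861$ is Gallager's constant and $c\approx1.126360$ is
given in closed form. With this $\sigma$ the slope $c$ cannot be lowered,
even if $p_1$ is required to be arbitrarily small. For $p_1<\frac14$ and
for $b_3<p_1<\frac12$ we do not determine the supremum, but in both ranges
the bound is approached at infinitely many points. The upper bounds follow
from one inequality for blocks of the Fano tree, which involves the mass of
the block and its first and last probabilities.
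\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Fano coding and its redundancy}

\IEEEPARstart{F}{ano's} method \cite{Shannon48,Fano49} constructs a prefix
code from the root downward. The probabilities $p_1\ge\dots\ge p_n>0$ of a
source $\bp$ are cut into an initial and a final segment whose sums differ
as little as possible. The first code bit names the segment, and the
remaining bits come from treating each segment in the same way. If
$\ell_i$ denotes the length of the $i$th codeword, the redundancy is
\[
  R(\bp)=\sum_{i=1}^n p_i\,(\ell_i+\lgg p_i).
\]
We study its worst case over all alphabet sizes,
\[
  \Rmax(t):=\sup\{R(\bp):\ p_1=t\},\qquad 0<t<1 .
\]

The redundancy of a Huffman code \cite{Huffman52} is at most
$p_1+\sigma$, where
\[
  \sigma:=1-\lgg e+\lgg\lgg e\approx0.086071 .
\]
This is Gallager's bound \cite{Gallager78}. It was refined by Johnsen
\cite{Johnsen80}, by Capocelli and De~Santis \cite{CD89} and by Manstetten
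\cite{Manstetten92}, among others.

Less is known about Fano codes. Rissanen \cite{Rissanen73} and Horibe
\cite{Horibe77} analyzed trees built by balancing weights, and Kraj\v{c}i,
Liu, Mike\v{s}, and Moser \cite{Krajci15} proved $R\le1-p_n$. The closest
earlier work is by Szewczyk \cite{Szewczyk26}, who gave the first bound in
terms of $p_1$. It has seven pieces and implies $R<p_1+C$, where
$C=4-\frac53\lgg5\approx0.1301$. It equals $\Rmax$ on $[\frac12,1)$ and on
$[0.3196\ldots,\frac13)$. That paper asks for the value of $\Rmax$
elsewhere and conjectures that $\Rmax$ is continuous.

\subsection{Main result}

We prove a smaller bound $R(\bp)<U(p_1)$, also with seven pieces
(Theorem~\ref{thm:main}). It has the following properties.
\begin{itemize}
\item We have $U=\Rmax$ on $[\frac14,b_3]$, where $b_3\approx0.4190$, in
  addition to the known range $[\frac12,1)$. Each of the two remaining
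  intervals contains infinitely many points at which $U$ is approached
  (Theorem~\ref{thm:exact}).
\item Every source satisfies $R(\bp)<\sigma+c\,p_1$ with
  $c\approx1.126360$, and this fails for every smaller $c$. The ratio
  $(R-\sigma)/p_1$ tends to $c$ along sources with $p_1\to1/2841$. For
  $p_1<\frac12$ the best constant bound is $R<(1+\sigma)/2$
  (Corollary~\ref{cor:slope}).
\item The function $\Rmax$ is discontinuous at $\frac14$, $\frac13$ and
  $\frac12$ (Corollary~\ref{cor:jumps}).
\end{itemize}

\subsection{Motivation}

The redundancy of a uniform source is at most $\sigma$, and it comes
arbitrarily close to $\sigma$ for suitable large alphabets. It is
therefore natural to allow every block of the tree $\sigma$ times its
mass, and to ask how much more it can contribute. We show that the excess
is less than $c$ times the first probability of the block. More precisely,
the factor is a function $F$ of the ratio between the mass and the first
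probability. The factor is best possible for the small ratios that matter
when $\frac14\le p_1\le b_3$, and this leads to the exact pieces.

We take from \cite{Szewczyk26} the decomposition of $R$ into node terms,
the imbalance bound, and the plan of treating the top two levels of the
tree by convexity. The device of keeping a negative multiple of the last
probability in an induction hypothesis is also used there, and such a term
already occurs in the bound of \cite{Krajci15}. The new ingredients are the
function $F$ and a separate estimate for nearly uniform blocks.

\subsection{Organization}

Section~\ref{sec:model} fixes the notation and defines $F$.
Section~\ref{sec:struct} studies single splits and nearly uniform blocks.
The results are stated in Section~\ref{sec:main}, and the upper bounds are
proved in Sections~\ref{sec:block} and~\ref{sec:mid}.
Section~\ref{sec:disc} constructs the matching sources. The Appendix
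verifies the properties of $F$.

\section{Model}\label{sec:model}

A \emph{block} $Z$ is a nonempty, finite, nonincreasing list of positive
weights. Its \emph{mass} $M_Z$ is their sum. A \emph{source} is a block of
mass one with at least two weights.

\begin{definition}[Binary Fano code]
A block with one weight is a leaf. A longer block $Z$ has as its children
a nonempty initial segment $Z_L$ and the nonempty remainder $Z_R$. They
are chosen to minimize $|M_{Z_L}-M_{Z_R}|$, and in case of a tie $Z_L$ is
the shorter candidate. The length $\ell_i$ is the depth of the $i$th leaf.
\end{definition}

This is the code of \cite{Szewczyk26}, including the tie rule.

\subsection{Redundancy and excess}

Let $\Ent(x_1,\dots,x_k):=-\sum_i x_i\lgg x_i$ for nonnegative $x_i$, and
let $h(x):=\Ent(x,1-x)$. Rescaling a block does not change its tree. We
write $\bar\ell_Z$ for the expected codeword length of $Z/M_Z$, and put
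\[
  R_Z:=M_Z\bigl(\bar\ell_Z-\Ent(Z/M_Z)\bigr),\qquad
  E_Z:=R_Z-\sigma M_Z .
\]
We call $E_Z$ the \emph{excess} of $Z$. We also use the constants
\[
  \alpha:=1-\sigma\approx0.913929,\quad
  K:=\frac{1+\sigma}2\approx0.543036,\quad
  \theta:=\frac1{4\ln2}\approx0.360674,\quad
  \lambda:=\frac{11}{15}.
\]

\subsection{Recursion}

For $A,B>0$ let $g(A,B):=(A+B)\bigl(1-h(\frac A{A+B})\bigr)$. This function
is symmetric, homogeneous of degree one, and convex in each variable. If
the children of $Z$ have masses $A$ and $B$, the grouping identity for
entropy gives \cite[Lemma~1]{Szewczyk26}
\begin{equation}\label{eq:rec}
  R_Z=g(A,B)+R_{Z_L}+R_{Z_R},\qquad E_Z=g(A,B)+E_{Z_L}+E_{Z_R}.
\end{equation}
The quotient
\[
  \frac{1-h(\frac{1+\delta}2)}{\delta^2}
  =\frac1{\ln2}\sum_{i\ge1}\frac{\delta^{2i-2}}{2i(2i-1)}
\]
increases on $(0,1]$. It equals $0.7262\ldots<\lambda$ at $\delta=\frac15$
and $1$ at $\delta=1$. Hence
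\begin{align}
  g(A,B)&\le\frac{(A-B)^2}{A+B}\le|A-B|,\label{eq:g1}\\
  g(A,B)&\le\lambda\,\frac{(A-B)^2}{A+B}
  \qquad\text{if }5|A-B|\le A+B.\label{eq:g2}
\end{align}

\subsection{Uniform blocks}

For an integer $N$ with $2^i\le N\le2^{i+1}$, where $i\ge0$, put
$\nu:=2^{i+1}\ln2$ and
\begin{equation}\label{eq:D}
  S_N:=N(i+2)-2^{i+1},\qquad
  D_N:=\sigma N+N\lgg N-S_N=\frac{N\ln(N/\nu)-N+\nu}{\ln2}.
\end{equation}
When two choices of $i$ are possible, they give the same values. The
quotient $S_N/N$ is nondecreasing, and
$S_{N+1}-S_N=\lfloor\lgg N\rfloor+2$. The last form in \eqref{eq:D} shows
that $D_N\ge0$, that $D_{2N}=2D_N$, and that $D_N\to0$ along
$N=\lfloor2^i\ln2\rfloor$. If $|j-k|\le1$, one value of $i$ serves for both
$j$ and $k$, and so
\begin{equation}\label{eq:Ssum}
  S_{j+k}=S_j+S_k+j+k,\qquad g(j,k)=D_j+D_k-D_{j+k}.
\end{equation}
A block of $N$ copies of $u$ splits into $\lfloor N/2\rfloor$ and
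$\lceil N/2\rceil$ copies. Since $D_1=\sigma$, its excess is $-uD_N$ by
\eqref{eq:rec} and \eqref{eq:Ssum}.

A left sibling made of $j$ unit weights adds
\[
  \gamma(j,\beta):=g(j,\beta)-D_j
\]
to the excess of a block of mass $\beta$. Call $(j,\beta)$
\emph{admissible} if $j$ is a positive integer, $\beta\ge1$ is real, and
$|\beta-j|\le1$.

\begin{lemma}\label{lem:gamma}
For admissible pairs, $\gamma(1,\beta)<0.16$, $\gamma(2,\beta)<0.073$, and
$\gamma(j,\beta)\le\frac1\beta-\frac1{j+\beta}$.
\end{lemma}

\begin{proof}
By convexity in $\beta$, we have $\gamma(1,\beta)\le D_2-D_3\approx0.15904$
and $\gamma(2,\beta)\le D_1-D_3\approx0.07297$, because the values at the
other endpoints are negative. The right side of the last claim is
$j/(\beta(j+\beta))$. This is at least $\frac16$ for $j=1$ and at least
$\frac2{15}$ for $j=2$. For $j\ge3$, \eqref{eq:g2} gives
$\gamma(j,\beta)\le\lambda/(j+\beta)$, and $j/\beta\ge\frac34>\lambda$.
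\end{proof}

\subsection{The constant $c$ and the function $F$}

Define a sequence by
\begin{equation}\label{eq:f}
  f_1:=\alpha,\qquad f_{2N}:=f_N\quad(N\ge1),\qquad
  f_{2N-1}:=f_N+D_N-D_{2N-1}\quad(N\ge2).
\end{equation}
Following the indices $1,2,3,6,12,23,45,89,178,356,711,1421,2841$, we
obtain the constant
\begin{equation}\label{eq:c}
  c:=f_{2841}=1+\sigma+3D_3+3D_{89}-D_{2841}\approx1.126360 .
\end{equation}
Let
\begin{align*}
  \cT_0&:=\{1,2,3,4,5,6,7,10,11,12,22,23,45,89,90,177,178,
          354,355,356,710,711,1420,1421\},\\
  \cT&:=\cT_0\cup\{709,1419,2839\},\\
  \cC&:=\{N:\ 2840\cdot2^i<N<2843\cdot2^i\text{ for some integer }i\ge0\}.
\end{align*}
Put $F_N:=f_N$ for $N\in\cT_0$. For every other positive integer put
\begin{equation}\label{eq:F}
  F_N:=c-\frac{w_N}{N-1},\qquad
  w_N:=\begin{cases}
    0.56&\text{if }N=709,\\
    0.46&\text{if }N\in\{1419,2839\},\\
    0&\text{if }N\in\cC,\\
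    \lambda&\text{otherwise.}
  \end{cases}
\end{equation}
Let $F$ be equal to $\alpha$ on $(0,1]$, and let it interpolate the values
$F(N)=F_N$ linearly on $[1,\infty)$. The first values are
\[
  F_1=F_2=F_4=\alpha,\qquad F_3=F_6\approx1.072970,\qquad
  F_5\approx1.046074,\qquad F_7\approx1.004230 .
\]
Note that $F_N=f_N$ on the infinite set
$\cN:=\cT_0\cup\{2841\cdot2^i:i\ge0\}$.

\begin{lemma}[Properties of $F$]\label{lem:F}\leavevmode
\begin{enumerate}
\item[\textup{(F1)}] $\max(\alpha,c-\frac1m)\le F(m)\le c$ for $m>0$. Also
  $F=\alpha$ on $(0,2]$ and $F\ge1$ on $[5,\infty)$.
\item[\textup{(F2)}] $m|F'(m)|\le\frac34$ and $F(m)-mF'(m)\ge\theta$ if
  $m>0$ is not an integer.
\item[\textup{(F3)}] $F(2m)\ge F(m)$ for $m>0$.
\item[\textup{(F4)}] $\gamma(j,\beta)\le F(j+\beta)-F(\beta)$ for
  admissible $(j,\beta)$.
\end{enumerate}
\end{lemma}

The proof is in the Appendix.

\section{Properties of Fano Splits}\label{sec:struct}

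In this section and in Section~\ref{sec:block}, $Z$ is a block with $n$
weights, mass $M$, first weight $t$ and last weight $s$. Its left child has
$j$ weights, mass $A$ and last weight $x$. Its right child has $k$ weights,
mass $B$ and first weight $y$. Thus $t\ge x\ge y\ge s$.

The first lemma is a two-sided form of \cite[Lemma~4]{Szewczyk26}.

\begin{lemma}[The cut]\label{lem:cut}
A cut is the Fano cut if and only if $-y\le A-B<x$. In particular
$|A-B|\le x$, and the left child is the first weight alone if and only if
$M-2t$ is at most the second weight.
\end{lemma}

\begin{proof}
The difference $d=A-B$ increases strictly from $-M$ to $M$ as the cut moves
from one end of the block to the other. The adjacent positions give $d-2x$
and $d+2y$. So the cut is the leftmost minimizer of $|d|$ exactly when
$|d|<|d-2x|$ and $|d|\le|d+2y|$, that is, when $-y\le d<x$.
\end{proof}

\begin{definition}
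The \emph{spread} of $Z$ is $\omega:=M/s-M/t$. The block is \emph{flat} if
$\omega\le2$.
\end{definition}

A single weight is flat, and so is every segment of a flat block.

\begin{lemma}[Sizes of the children]\label{lem:sizes}
We have $j\le k$. If $k\ge j+2$, then $\omega>2(k-j-1)$.
\end{lemma}

\begin{proof}
If $j>k$, then $A-x\ge(j-1)x\ge ky\ge B$, which contradicts
Lemma~\ref{lem:cut}. Let $k\ge j+2$. The same lemma gives
$(k-1)s\le B-y\le A\le jt$. Hence $M\ge(2k-1)s$ and $s/t\le j/(k-1)$, so
\[
  \omega=\frac Ms\Bigl(1-\frac st\Bigr)\ge\frac{2k-1}{k-1}\,(k-1-j)
  >2(k-j-1).\qedhere
\]
\end{proof}

\begin{lemma}[Entropy and spread]\label{lem:ent}
Every block satisfies
$E_Z\le M(\bar\ell_Z-\lgg n-\sigma)+\frac12\theta\omega\,(t-s)$.
\end{lemma}

\begin{proof}
We use the variance argument behind Hoeffding's lemma \cite{Hoeffding63}.
Let $z_1,\dots,z_n$ be the weights and $\Lambda(v):=\ln\sum_iz_i^v$. Then
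$\Lambda''(v)$ is the variance of a random variable with values in
$[\ln s,\ln t]$, so $\Lambda''\le\frac14\ln^2(t/s)$. Therefore
\[
  \bigl(\lgg n-\Ent(Z/M)\bigr)\ln2
  =\Lambda'(1)-\Lambda(1)+\Lambda(0)
  =\int_0^1v\Lambda''(v)\,dv
  \le\frac18\ln^2\frac ts\le\frac{(t-s)^2}{8ts}.
\]
The last step is the inequality between the geometric and the logarithmic
mean. Now multiply by $M/\ln2$ and use $M(t-s)/(ts)=\omega$.
\end{proof}

\begin{lemma}[Flat blocks]\label{lem:flat}
If $Z$ is flat, then $\bar\ell_Z\le S_n/n$ and
\begin{equation}\label{eq:flat}
  E_Z\le\theta\,(t-s)-\frac Mn\,D_n .
\end{equation}
If both children of a block $Z$ are flat, then
\begin{equation}\label{eq:len}
  \bar\ell_Z\le1+\frac AM\,\frac{S_j}j+\frac BM\,\frac{S_k}k
  \le\frac{n+S_j+S_k}n .
\end{equation}
\end{lemma}

\begin{proof}
We prove the two length bounds together by induction on $n$. For $n=1$ we
have $\bar\ell_Z=0=S_1$. The first inequality in \eqref{eq:len} is the
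induction hypothesis for the children. The second holds because
$A/M\ge j/n$ and, as $j\le k$, also $S_j/j\le S_k/k$. If $Z$ itself is flat,
then $k\le j+1$ by Lemma~\ref{lem:sizes}, so the right side of
\eqref{eq:len} is $S_n/n$ by \eqref{eq:Ssum}. Finally, \eqref{eq:flat} is
Lemma~\ref{lem:ent} with $\omega\le2$ and $\bar\ell_Z\le S_n/n$.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Bound pieces}

We number the pieces as in \cite{Szewczyk26}:
\begin{align*}
  U_1(t)&:=\sigma+t\,F(1/t),\\
  U_2(t)&:=\tfrac{3+\sigma}2-t-\Ent\bigl(t,\tfrac12-t\bigr),\\
  U_3(t)&:=2t-h(t)+(1-t)\bigl(\tfrac{7+\sigma}3-\lgg3\bigr),\\
  U_4(t)&:=3-3t-\Ent(t,t,t,1-3t),\\
  U_5(t)&:=1-h(t)+(1-t)\,\tfrac{1+\sigma}2,\\
  U_6(t)&:=\tfrac{4+t}3+\tfrac{2-t}3\,\sigma
     +\tfrac{1-2t}3\,F\bigl(\tfrac{2-t}{1-2t}\bigr)
     -\Ent\bigl(t,\tfrac{1-2t}3,\tfrac{2-t}3\bigr),\\
  U_7(t)&:=2-t-h(t).
\end{align*}

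\begin{lemma}\label{lem:boundaries}
There are unique $b_1,b_2\in(\frac14,\frac13)$ and
$b_3\in(\frac13,\frac12)$ such that $U_2(b_1)=U_3(b_1)$,
$U_3(b_2)=U_4(b_2)$ and $U_5(b_3)=U_6(b_3)$. They satisfy $b_1<b_2$ and
$b_3<\frac8{19}$. On $[\frac14,\frac13]$ the largest of $U_2,U_3,U_4$, and
on $(\frac13,\frac12)$ the larger of $U_5,U_6$, is the piece listed in
Table~\ref{tab:pieces}.
\end{lemma}

The lemma is proved in Section~\ref{ss:cross}. Numerically,
$b_1\approx0.28854$, $b_2\approx0.31780$ and $b_3\approx0.41902$.

\begin{table}[t]
\renewcommand{\arraystretch}{1.25}
\caption{The bound $U$. Values at open ends are limits. The last column
says whether the piece is proved to equal $\Rmax$ on its interval.}
\label{tab:pieces}
\centering
\begin{tabular}{@{}llccl@{}}
\toprule
piece & interval & left end & right end & exact\\
\midrule
$U_1$ & $(0,\frac14)$ & $0.0861$ & $0.3146$ & not claimed\\
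$U_2$ & $[\frac14,b_1]$ & $0.2930$ & $0.2631$ & yes\\
$U_3$ & $[b_1,b_2]$ & $0.2631$ & $0.2637$ & yes\\
$U_4$ & $[b_2,\frac13]$ & $0.2637$ & $0.4150$ & yes\\
$U_5$ & $(\frac13,b_3]$ & $0.4437$ & $0.3345$ & yes\\
$U_6$ & $[b_3,\frac12)$ & $0.3345$ & $0.5430$ & not claimed\\
$U_7$ & $[\frac12,1)$ & $0.5000$ & $1$ & yes \cite{Szewczyk26}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main theorem}

\begin{theorem}\label{thm:main}
Let $U$ be the function on $(0,1)$ that equals $U_1,\dots,U_7$ on the
intervals of Table~\ref{tab:pieces}. Then $R(\bp)<U(p_1)$ for every source
$\bp$.
\end{theorem}

\begin{corollary}\label{cor:slope}
Every source satisfies $R(\bp)<\sigma+c\,p_1$, and for every $\delta>0$
\[
  \sup_{\bp:\ p_1<\delta}\frac{R(\bp)-\sigma}{p_1}=c .
\]
Every source with $p_1<\frac12$ satisfies $R(\bp)<K$, and no smaller
constant has this property.
\end{corollary}

\begin{theorem}\label{thm:exact}\leavevmode
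\begin{enumerate}
\item[\textup{(a)}] If $t\in[\frac14,b_3]\cup[\frac12,1)$, then
  $\Rmax(t)=U(t)$, and no source attains this value.
\item[\textup{(b)}] Let $N\in\cN$. Let $t=\frac1N$ with $N\ge5$, or let
  $t=\frac{N-2}{2N-1}$ with $N\ge10$. Then there is a sequence of sources
  with $p_1\to t$ and $R\to U(t)$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

For $p_1<\frac14$ the bound is Corollary~\ref{cor:block}(a), applied to
the whole source with $\tau=p_1$. For $\frac14\le p_1<\frac12$ it is
Theorem~\ref{thm:mid} together with Lemma~\ref{lem:boundaries}. For
$p_1\ge\frac12$ it is Corollary~\ref{cor:block}(b). \qed

Corollary~\ref{cor:slope} and Theorem~\ref{thm:exact} are proved in
Section~\ref{sec:disc}.

\subsection{Outline of the proofs}

The central step is an induction over the blocks that are not flat
(Theorem~\ref{thm:block}). If the left child is flat, it behaves like a
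uniform block, and (F4) accounts for its contribution. If it is not flat,
the induction hypothesis contains a negative term that is inversely
proportional to its mass. About half of this term is released when the mass
doubles, and this pays for the imbalance of the split. Blocks with two flat
children are estimated directly. For $\frac14\le p_1<\frac12$ we apply the
result to the blocks below the top two levels. Convexity then leaves a few
functions of one variable to compare.

\section{The Block Bound}\label{sec:block}

\subsection{Statement}

For $M>0$ and $t\ge s>0$ let
\[
  \Psi(M,t,s):=(t-s)\,F\Bigl(\frac Mt\Bigr)-\frac{st}M .
\]

\begin{theorem}\label{thm:block}
Every block $Z$ that is not flat satisfies $E_Z\le\Psi(M,t,s)$.
\end{theorem}

\begin{corollary}\label{cor:block}
Let $Z$ be any block, with mass $M$ and first weight $t$.
\begin{enumerate}
\item[\textup{(a)}] If $t\le\tau$, then $E_Z<\tau F(M/\tau)\le c\tau$.
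\item[\textup{(b)}] If $t\le M/2$, then $R_Z<KM$. If $t\ge M/2$, then
  $R_Z<M\,U_7(t/M)$.
\item[\textup{(c)}] If $t\le QM$ with $\frac12\le Q\le1$, then
  $R_Z<M\max(K,U_7(Q))$.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of the corollary]
For $\tau=t$, part (a) follows from Theorem~\ref{thm:block} or from
\eqref{eq:flat}, since $\theta<\alpha\le F$. By (F2), $\tau F(M/\tau)$
increases with $\tau$. Taking $\tau=M/2$ gives the first claim of (b).
Taking $\tau=M$ gives $R_Z<M$ for every block, which is the second claim
when $t=M$. If $M/2\le t<M$, the left child is the first weight alone. So
$R_Z<g(t,M-t)+M-t=M\,U_7(t/M)$, as in \cite[Corollary~1]{Szewczyk26}.
Part (c) follows from (b), because $U_7$ is convex and
$U_7(\frac12)=\frac12<K$.
\end{proof}

\subsection{Raising the first weight}

\begin{lemma}\label{lem:mono}
If $s\le M/2$, then $\Psi(M,t,s)-\theta t$ is nondecreasing in $t$ on
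$[s,\infty)$.
\end{lemma}

\begin{proof}
The function is continuous and piecewise smooth. Put $m=M/t$. For $m<2$ we
have $\partial_t\Psi=\alpha-s/M\ge\alpha-\frac12>\theta$. For nonintegral
$m>2$,
\[
  \partial_t\Psi=\Bigl(1-\frac st\Bigr)\bigl(F(m)-mF'(m)\bigr)
  +\frac st\Bigl(F(m)-\frac1m\Bigr)\ge\theta
\]
by (F2) and because $F(m)-\frac1m\ge\alpha-\frac12$.
\end{proof}

A block that is not flat has at least two weights, so it satisfies the
assumption $s\le M/2$.

\subsection{The induction}

\noindent\textit{Proof of Theorem~\ref{thm:block}.}
Let $Z$ not be flat, and assume the theorem for shorter blocks. Rescale so
that $t=1$.

\medskip\noindent\textit{Case A: the left child is not flat.}
We have $E_{Z_R}\le c(y-s)\le c(x-s)$, by \eqref{eq:flat} or by the
induction hypothesis. Hence
\[
  E_Z\le g(A,B)+\Psi(A,1,x)+c(x-s).
\]
By (F1), $\Psi(M,1,s)-\Psi(M,1,x)=(x-s)\bigl(F(M)+\frac1M\bigr)\ge c(x-s)$.
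So it is enough to prove $g(A,B)+\Psi(A,1,x)\le\Psi(M,1,x)$, which reads
\begin{equation}\label{eq:caseA}
  (1-x)\bigl(F(A)-F(M)\bigr)+g(A,B)\le\frac{xB}{AM}.
\end{equation}
The left child has spread $A/x-A>2$, and $A\ge1$. Therefore
\begin{equation}\label{eq:xA}
  \frac xA<\frac{1-x}2,\qquad \frac xA<\frac1{A+2}\le\frac13 .
\end{equation}
In particular $M\ge2A-x\ge5x$. By \eqref{eq:g2}, (F3) and (F2),
\[
  g(A,B)\le\frac34\,\frac{x^2}M,\qquad
  F(A)-F(M)\le F(A)-F\Bigl(\frac M2\Bigr)
  \le\frac34\,\Bigl|\ln\frac{2A}M\Bigr| .
\]
There are three possibilities.
\begin{itemize}
\item Let $B\ge A$. Then $\ln\frac M{2A}\le\frac x{2A}\le\frac{xB}{AM}$ and
  $\frac xM\le\frac{xB}{AM}$. So the left side of \eqref{eq:caseA} is at
  most $\frac34$ of the right side.
\item Let $B<A$ and $A\ge2$. Then $\ln\frac{2A}M\le\frac xM$, so the left
  side is at most $\frac{3x}{4M}$. By \eqref{eq:xA},
  $\frac BA\ge1-\frac xA\ge\frac34$.
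\item Let $B<A<2$. Then $F(A)=\alpha\le F(M)$, so the left side is at most
  $x^2/M$. By \eqref{eq:xA}, $\frac BA\ge1-\frac xA\ge\frac{1+x}2\ge x$.
\end{itemize}
In each of them \eqref{eq:caseA} follows.

\medskip\noindent\textit{Case B: only the left child is flat.}
Let $u:=A/j\in[x,1]$ and $\beta:=B/u$. Lemma~\ref{lem:cut} gives
$|\beta-j|\le1$.

Suppose that $\beta\ge1$. By (F4) and Lemma~\ref{lem:gamma},
\begin{equation}\label{eq:step}
  \Psi(M,u,s)-\Psi(B,u,s)
  =(u-s)\bigl(F(j+\beta)-F(\beta)\bigr)
   +s\Bigl(\frac1\beta-\frac1{j+\beta}\Bigr)\ge u\,\gamma(j,\beta).
\end{equation}
Consequently,
\begin{align*}
  E_Z&\overset{(a)}{\le}u\,\gamma(j,\beta)+\theta(1-y)+\Psi(B,y,s)
     \overset{(b)}{\le}u\,\gamma(j,\beta)+\theta(1-u)+\Psi(B,u,s)\\
     &\overset{(c)}{\le}\theta(1-u)+\Psi(M,u,s)
     \overset{(d)}{\le}\Psi(M,1,s).
\end{align*}
Here (a) uses \eqref{eq:rec}, \eqref{eq:flat} with $x\ge y$, and the
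induction hypothesis. Steps (b) and (d) use Lemma~\ref{lem:mono}, and (c)
uses \eqref{eq:step}.

Suppose that $\beta<1$. Then $j=1$, $A=1$ and $B<1$. The induction
hypothesis and Lemma~\ref{lem:mono} give
$E_{Z_R}\le\Psi(B,B,s)=\alpha(B-s)-s$. With \eqref{eq:g1},
\[
  E_Z\le(1-B)-\sigma+\alpha(B-s)-s\le\alpha(1-s)-s\le\Psi(M,1,s).
\]

\subsection{Two flat children}

It remains to treat the case that both children are flat. Since
$s/M=(1-s)/\omega$, the claim is
\begin{equation}\label{eq:target}
  E_Z\le(1-s)\Bigl(F(M)-\frac1\omega\Bigr).
\end{equation}

\medskip\noindent\textit{Case C: $2<\omega\le3.4$.}
We first show that
\begin{equation}\label{eq:lenC}
  \bar\ell_Z\le\lgg n+\sigma .
\end{equation}
Lemma~\ref{lem:sizes} gives $j\le k\le j+2$. We have
$S_j+S_{j+2}-2S_{j+1}=\lfloor\lgg(j+1)\rfloor-\lfloor\lgg j\rfloor$. So by
\eqref{eq:Ssum} the sum $n+S_j+S_k$ equals $S_n$, unless $k=j+2$ and $n$ is
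a power of two, when it equals $S_n+1=n\lgg n+1$. In the first situation
\eqref{eq:lenC} follows from \eqref{eq:len} and $D_n\ge0$. In the second
we distinguish by $n$.
\begin{itemize}
\item For $n\ge16$, \eqref{eq:len} suffices because $\frac1n<\sigma$.
\item For $n=8$ we have $j=3$, $k=5$ and $B\le A+y\le\frac43A$. So
  $A/M\ge\frac37$, and the first inequality in \eqref{eq:len} gives
  $\bar\ell_Z\le1+\frac37\cdot\frac53+\frac47\cdot\frac{12}5
  =3+\frac3{35}<3+\sigma$.
\item For $n=4$ the lengths are $1,2,3,3$. The last two weights have sum
  $B-y\le A$, so $\bar\ell_Z\le2$.
\end{itemize}
This proves \eqref{eq:lenC}, and Lemma~\ref{lem:ent} gives
$E_Z\le\frac12\theta\omega(1-s)$. The convex function
$\frac12\theta\omega+\frac1\omega$ is below $0.861$ at $\omega=2$ and below
$0.908$ at $\omega=3.4$. It is therefore less than $\alpha\le F(M)$, and
\eqref{eq:target} follows.

\medskip\noindent\textit{Case D: $\omega>3.4$.}
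Suppose first that $j=1$ and $B<1$. Then
$E_Z\le g(1,B)-\sigma+\theta(y-s)$ and $\Psi(M,1,s)=\alpha(1-s)-s/M$. So it
is enough that
\[
  g(1,B)+\theta(y-s)+\frac sM+s\le1 .
\]
If $k\ge2$, the left side is at most $1-B+y+s\le1$. If $k=1$, then
$B=y=s$, and $\omega=(1-s^2)/s>2$ gives $s<\frac12$. By \eqref{eq:g1} the
left side is then at most $(1+2s^2)/(1+s)\le1$.

Otherwise, with $u=A/j\le1$, the pair $(j,B/u)$ is admissible. Put
$\Delta:=u\,\gamma(j,B/u)=g(A,B)-uD_j$. Applying \eqref{eq:flat} to both
children gives $E_Z\le\theta(1-s)+\Delta$. Since $1-s=\omega/(M+\omega)$,
the claim \eqref{eq:target} follows from
\[
  \Delta\le\frac{\omega\,(F(M)-\theta)-1}{M+\omega}.
\]
The right side increases with $\omega$, and $3.4(\alpha-\theta)-1>0.88$.
So it suffices to prove
\begin{equation}\label{eq:caseD}
  (M+3.4)\,\Delta\le0.88+3.4\,\bigl(F(M)-\alpha\bigr).
\end{equation}

If $j=1$, then $1\le B\le2$ and $M\le3$. We have $M\Delta\le0.48$ by
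Lemma~\ref{lem:gamma}, and $\Delta\le F(M)-\alpha$ by (F4). These two
bounds give \eqref{eq:caseD}.

If $j=2$, then $M\le5$ and $\Delta\le0.073$, so the left side of
\eqref{eq:caseD} is below $0.62$.

If $j\ge3$, then $A\ge1+2x$ and $B\ge A-x$. Hence $M\ge2+3x\ge5x$. By
\eqref{eq:g2} the left side of \eqref{eq:caseD} is at most
\[
  \varphi(M):=\lambda\Bigl(1+\frac{3.4}M\Bigr)
  \min\Bigl(1,\frac{M-2}3\Bigr)^2 .
\]
On $[2,5]$ this function is increasing and convex, with $\varphi(4)<0.61$
and $\varphi(5)=1.232$. On $[5,\infty)$ it is decreasing, with
$\varphi(6)<1.15$. The right side of \eqref{eq:caseD} is at least $0.88$
everywhere, affine on $[4,5]$, above $1.32$ on $[5,6]$, and at least
$0.88+3.4\sigma>1.17$ on $[6,\infty)$. So \eqref{eq:caseD} holds for all
$M$, and the induction is complete. \qed

\section{The Range $\frac14\le p_1<\frac12$}\label{sec:mid}

\begin{theorem}\label{thm:mid}
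If $\frac14\le p_1\le\frac13$, then $R(\bp)<\max(U_2,U_3,U_4)(p_1)$. If
$\frac13<p_1<\frac12$, then $R(\bp)<\max(U_5,U_6)(p_1)$.
\end{theorem}

\subsection{A change of variables}

Write $t=p_1$, and define $r$ and $Y$ by
\[
  r:=\frac{1-2t}{1-t},\qquad R=2t-h(t)+(1-t)\,Y .
\]
The values $t=\frac14,\frac13,\frac25,\frac12$ correspond to
$r=\frac23,\frac12,\frac13,0$, and $t/(1-t)=1-r$. Let
\[
  \Gamma(q):=1+\sigma+\Bigl(\alpha+F\bigl(\tfrac1q-1\bigr)\Bigr)q-h(q),
  \qquad \Theta(q):=3-4q-h(2q).
\]
The grouping identity shows that $U_i(t)=2t-h(t)+(1-t)Y_i$ for
$2\le i\le6$, where
\begin{gather*}
  Y_2:=1+\sigma+(1+\alpha)\tfrac r2-h(\tfrac r2),\qquad
  Y_3:=\Gamma(\tfrac13)\approx0.7771,\\
  Y_4:=\Theta(1-r),\qquad Y_5:=K+r,\qquad Y_6:=\Gamma(\tfrac r3).
\end{gather*}
We also need
\begin{align*}
  V_0&:=1+\sigma+(1+\alpha)\tfrac r3-h(\tfrac r3),&
  V_1&:=1+2r-h(r),\\
  V_2&:=1+\sigma+(2+c)\tfrac r5-h(\tfrac{2r}5),&
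  V_3&:=1+\sigma+(2+c)\tfrac r3-h(\tfrac{2r}3).
\end{align*}
The functions $Y_2$, $Y_4$ and $V_0,\dots,V_3$ are convex in $r$.
Table~\ref{tab:values} contains the values used below.

\begin{table}[t]
\renewcommand{\arraystretch}{1.25}
\caption{Rounded values of the functions of Section~\ref{sec:mid}.}
\label{tab:values}
\centering
\begin{tabular}{@{}cccccccc@{}}
\toprule
$r$ & $Y_2$ & $Y_4$ & $Y_5$ & $V_0$ & $V_1$ & $V_2$ & $V_3$\\
\midrule
$0$ & $1+\sigma$ & & $K$ & $1+\sigma$ & $1$ & $1+\sigma$ & $1+\sigma$\\
$1/3$ & $0.755$ & & $0.876$ & $0.795$ & $0.748$ & $0.728$ & \\
$1/2$ & $0.753$ & $1$ & $1.043$ & & $1$ & $0.677$ & \\
$4/7$ & $0.770$ & $0.694$ & & & & & \\
$2/3$ & $0.806$ & $0.748$ & & & & $0.666$ & $0.790$\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}\label{lem:Gamma}
We have $\Gamma\le Y_3$ on $[\frac16,\frac13]$ and
$\Gamma\le\Gamma(\frac19)<0.8$ on $[\frac19,\frac13]$. On $(0,\frac19]$
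the function $\Gamma$ is strictly decreasing.
\end{lemma}

\begin{proof}
Between the reciprocals of two consecutive integers, $qF(\frac1q-1)$ is
affine, so $\Gamma$ is convex. The values of $\Gamma$ at
$\frac13,\frac14,\dots,\frac19$ are
\[
  0.7771,\quad0.7715,\quad0.7297,\quad0.7627,\quad0.7782,\quad0.7823,
  \quad0.7979 .
\]
This gives the first two claims. For nonintegral $m=\frac1q-1>8$, (F1) and
(F2) give
\[
  \Gamma'(q)=\alpha+F(m)-(m+1)F'(m)-\lgg m
  \le\alpha+c+\tfrac{27}{32}-3<0.\qedhere
\]
\end{proof}

\subsection{The crossings}\label{ss:cross}

\begin{proof}[Proof of Lemma~\ref{lem:boundaries}]
Consider $r\in[\frac12,\frac23]$. By convexity and
Table~\ref{tab:values}, $Y_2$ crosses the constant $Y_3$ exactly once,
upward and in $(\frac47,\frac23)$. Likewise $Y_4$ crosses it exactly once,
downward and in $(\frac12,\frac47)$. Since $r$ decreases with $t$, this
proves the claims about $b_1$ and $b_2$.

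For $r\in[\frac13,\frac12]$, Lemma~\ref{lem:Gamma} gives $Y_6<0.8<Y_5$. On
$(0,\frac13]$ the same lemma shows that $Y_5-Y_6$ increases strictly. At
$r=\frac3{11}$, which corresponds to $t=\frac8{19}$, we have
$Y_5\approx0.816$ and $Y_6\approx0.825$. So $Y_5-Y_6$ has exactly one
zero, which lies in $(\frac3{11},\frac13)$.
\end{proof}

\subsection{Comparison with the pieces}

Let $Y^*:=\max(Y_2,Y_3,Y_4)$ for $\frac12\le r\le\frac23$, and let
$Y^*:=\max(Y_5,Y_6)$ for $0<r<\frac12$. Theorem~\ref{thm:mid} states that
$Y<Y^*$.

\begin{lemma}\label{lem:dom}
We have $Y_2,V_2,V_3\le Y^*$ for $0<r\le\frac23$, and $V_1\le Y^*$ for
$0<r<\frac12$.
\end{lemma}

\begin{proof}
The second derivative of $r\mapsto h(\mu r)$ is $-\mu/(r(1-\mu r)\ln2)$,
which decreases with $\mu$. So $h(\mu r)-h(\mu'r)$ is concave whenever
$\mu\ge\mu'>0$. In particular $Y_2-V_3$ is concave. It is nonnegative at
$0$ and at $\frac23$, so $V_3\le Y_2$ throughout.

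On $[\frac12,\frac23]$, convexity and Table~\ref{tab:values} give
$V_2\le Y_3$. On $[\frac13,\frac12]$ they give $Y_2,V_1,V_2\le Y_5$, since
$Y_5$ is affine. On $(0,\frac13]$ we have $F(\frac3r-1)\ge1$ by (F1), so
$V_0\le Y_6$. The differences $V_0-Y_2$, $V_0-V_1$ and $V_0-V_2$ are
concave, and they are nonnegative at $0$ and at $\frac13$. Hence
$Y_2,V_1,V_2\le Y_6$ on this interval.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mid}}

Let $Z_L$ and $Z_R$ be the children of the root, of masses $A$ and $B$.

\medskip\noindent\textit{Case 1: $Z_L$ has one weight.}
By Lemma~\ref{lem:cut}, $1-2t\le p_2\le t$, so $t\ge\frac13$. By
\eqref{eq:rec}, $Y=r+R_{Z_R}/(1-t)$. If $t=\frac13$, then $p_2=\frac13$,
and Corollary~\ref{cor:block}(b) gives $Y<\frac12+U_7(\frac12)=1=Y_4$. If
$t>\frac13$, Corollary~\ref{cor:block}(c) with $Q=1-r$ gives
$Y<\max(Y_5,V_1)$. This is at most $Y^*$ by Lemma~\ref{lem:dom}.

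\medskip
In the other cases $Z_L$ consists of $t$ followed by a block $Z'$. Let
$Z'$ have mass $q(1-t)$ and last weight $z(1-t)$. Then $B=(1-q)(1-t)$ and
$A-B=(2q-r)(1-t)$, so Lemma~\ref{lem:cut} gives
\begin{equation}\label{eq:window}
  |2q-r|\le z .
\end{equation}
It also gives $A<\frac12(1+p_2)<2t+p_2$, so the children of $Z_L$ are $(t)$
and $Z'$. Applying \eqref{eq:rec} twice, we find
\begin{equation}\label{eq:Y}
  Y=1+q-h(q)+\frac{R_{Z'}+R_{Z_R}}{1-t}.
\end{equation}

\medskip\noindent\textit{Case 2: $Z'$ has one weight.}
Here $z=q$ and $R_{Z'}=0$. From \eqref{eq:window} and $p_2\le t$ we get
$\frac r3\le q\le\min(r,1-r)\le\frac12$. The first weight of $Z_R$ is at
most $q(1-t)$.

Let $q\le\frac13$. Corollary~\ref{cor:block}(a) with $\tau=q(1-t)$ gives
$Y<\Gamma(q)$. By Lemma~\ref{lem:Gamma} and $q\ge\frac r3$, the value
$\Gamma(q)$ is at most $Y_3$ if $r\ge\frac12$, less than $0.8<Y_5$ if
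$\frac13\le r<\frac12$, and at most $Y_6$ if $r\le\frac13$.

Let $q>\frac13$. Corollary~\ref{cor:block}(c) with $Q=q/(1-q)$ gives
\[
  Y<\max\bigl(1+q-h(q)+(1-q)K,\ \Theta(q)\bigr),
\]
where we used $h(q)+(1-q)h(Q)=h(2q)+2q$. Both entries are convex in $q$.
The first equals $Y_3$ at $q=\frac13$ and $\frac{1+K}2<Y_3$ at
$q=\frac12$, so it is at most $Y_3$. If $r\ge\frac12$, then
$\Theta(q)\le\max(\Theta(\frac13),\Theta(1-r))\le\max(Y_3,Y_4)$. If
$r<\frac12$, then $r\ge q>\frac13$ gives $Y_3<Y_5$. Moreover $\Theta(q)-q$
is convex, with the values $2-\lgg3$ at $\frac13$ and $\frac12$ at
$\frac12$. So $\Theta(q)\le q+\frac12<Y_5$.

\medskip\noindent\textit{Case 3: $Z'$ has at least two weights.}
Here $z\le\frac q2$, so \eqref{eq:window} gives
$\frac{2r}5\le q\le\frac{2r}3$. Measure weights in units of $1-t$. The
first weight of $Z'$ is at most $q-z$. If $Z'$ is flat, then
$E_{Z'}\le\theta(q-2z)$ by \eqref{eq:flat}. If it is not, then
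Theorem~\ref{thm:block} and Lemma~\ref{lem:mono} give
$E_{Z'}\le\Psi(q,q,z)=\alpha(q-z)-z$. Either way
$E_{Z'}\le\alpha(q-2z)$. Also $E_{Z_R}<cz$ by
Corollary~\ref{cor:block}(a). Since $2\alpha>c$, \eqref{eq:Y} and
\eqref{eq:window} give
\[
  Y<1+\sigma+(1+\alpha)q-h(q)-(2\alpha-c)\,|2q-r| .
\]
The right side is convex in $q$ on each side of $\frac r2$. Its values at
$q=\frac{2r}5,\frac r2,\frac{2r}3$ are $V_2$, $Y_2$ and $V_3$. So $Y<Y^*$
by Lemma~\ref{lem:dom}. \qed

\section{Lower Bounds and Discussion}\label{sec:disc}

\subsection{Sources with large redundancy}

The lower bounds of \cite{Szewczyk26} use sources that end with one very
small probability. We combine this idea with a second operation. To
\emph{pad} a block of mass $M$, append $N$ copies of $M/N$, where
$N=\lfloor2^i\ln2\rfloor$ and $i$ is large. The result is a block of mass
$2M$. Its left child is the original block, because that cut has imbalance
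zero. The excess changes by $-MD_N/N$, which tends to $0$ as $i\to\infty$.

\begin{proposition}\label{prop:family}
For every $N\ge1$ there is a sequence of blocks with first weight $1$
whose masses tend to $N$ and whose excesses tend to $f_N$. Hence there are
sources with $p_1\to\frac1N$ and $R\to\sigma+f_N/N$.
\end{proposition}

\begin{proof}
For $N=1$ take $(1,\varepsilon)$ with $\varepsilon\to0$. Padding turns a
sequence for $N$ into a sequence for $2N$. Now let $N\ge2$, and take a
block of mass $B$ from the sequence for $N$. Put $N-1$ copies of
$u:=\max\bigl(1,\frac{B-1}{N-1}\bigr)$ in front of it. Their mass $A$
satisfies $A-B\ge-1$, and along the sequence $u\to1$ and $A-B\to-1$. By
Lemma~\ref{lem:cut} the new weights eventually form the left child. By
\eqref{eq:rec} and \eqref{eq:Ssum} the excess tends to
\[
  g(N-1,N)-D_{N-1}+f_N=f_N+D_N-D_{2N-1}=f_{2N-1}.
\]
Dividing the weights by $u$ gives a sequence for $2N-1$. The sources are
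obtained by rescaling the blocks to mass one.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:slope}]
The two upper bounds are parts (a) and (b) of Corollary~\ref{cor:block}.
For $N=2841\cdot2^i$ we have $f_N=c$. So Proposition~\ref{prop:family}
gives sources with $p_1\to\frac1N$ and $(R-\sigma)/p_1\to c$, and
$\frac1N<\delta$ for large $i$. Padding
$(\frac12-\varepsilon,\varepsilon)$ gives sources with $p_1<\frac12$ and
$R\to\sigma+\frac\alpha2=K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

(a) Theorem~\ref{thm:main} gives $R<U(t)$, so only $\Rmax(t)\ge U(t)$ needs
proof. By \cite[Theorem~2]{Szewczyk26}, $\Rmax=U_7$ on $[\frac12,1)$ and
$\Rmax\ge U_4$ on $[\frac14,\frac13)$. The source
$(\frac13,\frac13,\frac13-\varepsilon,\varepsilon)$ has lengths $1,2,3,3$,
so its redundancy tends to $2-\lgg3=U_4(\frac13)$.

For the other pieces let $P_B$ be the block obtained by padding
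$(\frac B2-\varepsilon,\varepsilon)$. It has mass $B$, and
$R_{P_B}\to KB$ as $\varepsilon\to0$ and the padding becomes finer.
\begin{itemize}
\item For $t\in[\frac14,b_1]$, pad the block
  $(t,\frac12-t-\varepsilon,\varepsilon)$. This block has lengths $1,2,2$,
  so its redundancy tends to $\frac32-t-\Ent(t,\frac12-t)$. In the limit
  the padding adds $\frac\sigma2$, and the total is $U_2(t)$.
\item For $t\in[b_1,b_2]$, let $x=\frac{1-t}3$, and take $t,x$ followed by
  $P_{2x}$. The cut after $x$ has $A-B=t-x\in[0,x)$, so it is the Fano
  cut. By \eqref{eq:Y}, $Y\to\frac43-h(\frac13)+\frac23K=Y_3$.
\item For $t\in(\frac13,b_3]$, take $t$ followed by $P_{1-t}$. For small
  $\varepsilon$ we have $1-2t\le\frac{1-t}2-\varepsilon\le t$. So the list
  is sorted and $\ell_1=1$, and $R\to1-h(t)+(1-t)K=U_5(t)$.
\end{itemize}

(b) Recall that $F_N=f_N$ for $N\in\cN$. For $t=\frac1N$ the claim is
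Proposition~\ref{prop:family}. Let $t=\frac{N-2}{2N-1}$ with $N\ge10$. Then
$t\ge\frac8{19}>b_3$ and $r=\frac3{N+1}$. Take a block of mass $B\to N$
from Proposition~\ref{prop:family}, and put the weights $B-2$ and $1$ in
front of it. They form the left child by Lemma~\ref{lem:cut}, since
$A-B=-1=-y$. After rescaling, $p_1=\frac{B-2}{2B-1}\to t$, and
\eqref{eq:Y} holds with $q=\frac1{B+1}$. So
$Y\to\Gamma(\frac1{N+1})=Y_6$, which means $R\to U_6(t)$. \qed

\subsection{Discontinuities}

\begin{corollary}\label{cor:jumps}
The function $\Rmax$ is discontinuous at $\frac14$, $\frac13$ and
$\frac12$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:exact}(a), its values at these points are
$\frac14+\frac\sigma2$, $2-\lgg3$ and $\frac12$.
Proposition~\ref{prop:family} with $N=4,3,2$ gives sources whose largest
probabilities tend to the same points. Their redundancies tend to
$\frac14+\frac{3\sigma}4$, $2-\lgg3+\frac\sigma3$ and
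$\frac12+\frac\sigma2$.
\end{proof}

Szewczyk \cite{Szewczyk26} conjectured continuity of $\Rmax$, the value
$2-\lgg3$ at $\frac13$, and the left limit $\frac12$ at $\frac12$. The
second statement is true, and the first and third are false.

\subsection{Comparison with the earlier bound}

Replacing $\sigma$ by $C$ and $F$ by the constant $1$ in $U_1,\dots,U_7$
gives the pieces of \cite{Szewczyk26}. Thus $U_4$ and $U_7$ are unchanged,
while $U_2$, $U_3$ and $U_5$ are strictly smaller here. The same holds for
$U_1$ on $(0,\frac14)$ and for $U_6$ on $[\frac13,\frac12)$. Indeed, in
these two pieces the coefficient of $F$ is at most a quarter of the
coefficient of $\sigma$, and $\frac14(c-1)<0.032<C-\sigma$.

\subsection{Open questions}

\begin{enumerate}
\item[\textup{(a)}] We have not determined $\Rmax$ on $(0,\frac14)$ or on
  $(b_3,\frac12)$. The proof of Theorem~\ref{thm:exact}(b) turns sources in
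  the first range into sources in the second. Do the values on the first
  interval determine those on the second?
\item[\textup{(b)}] Corollary~\ref{cor:slope} gives
  $\limsup_{t\to0}(\Rmax(t)-\sigma)/t=c$. What is the corresponding lower
  limit?
\end{enumerate}

\appendix[Properties of the Function $F$]

This appendix proves Lemma~\ref{lem:F}. Extend the notation of
\eqref{eq:F} by $w_N:=(N-1)(c-F_N)$ for all $N\ge2$. Call $N$
\emph{ordinary} if $N\notin\cT\cup\cC$. Then $N\ge8$ and $w_N=\lambda$. For
$N'\in\{2N-1,2N,2N+1\}$ with $N'\ge2$ put
\begin{gather*}
  e(N,2N):=0,\qquad e(N,2N\pm1):=D_N-D_{2N\pm1}=\gamma(N\pm1,N),\\
  v(N,N'):=(N'-1)\bigl(c-F_N-e(N,N')\bigr).
\end{gather*}
Table~\ref{tab:F} lists these numbers for $N\in\cT$. Each entry is obtained
by substituting into \eqref{eq:D} and \eqref{eq:f}--\eqref{eq:F}. For large
$N$ it is convenient to write $N=\nu(1+\eta)$ and use
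\[
  D_N=\frac{\nu}{\ln2}\sum_{i\ge2}\frac{(-\eta)^i}{i(i-1)} .
\]
The table shows that $0\le w_N\le\lambda$ for all $N\ge2$, and that
$w_N\ge0.14$ for $11\le N\le89$.

\begin{table}[t]
\caption{The values on $\cT$. The numbers $F_N$ are rounded, and $w_N$ and
$v$ are rounded down. The sign $=$ means that $v(N,N')=w_{N'}$ holds
exactly, by \eqref{eq:f}.}
\label{tab:F}
\centering
\begin{tabular}{@{}rccccc@{}}
\toprule
$N$ & $F_N$ & $w_N$ & $v(N,2N-1)$ & $v(N,2N)$ & $v(N,2N+1)$\\
\midrule
1 & 0.913929 & & & $=$ & 0.27\\
2 & 0.913929 & 0.212 & $=$ & $=$ & $=$\\
3 & 1.072970 & 0.106 & $=$ & $=$ & 1.76\\
4 & 0.913929 & 0.637 & $=$ & 1.48 & 1.37\\
5 & 1.046074 & 0.321 & 2.75 & $=$ & 0.40\\
6 & 1.072970 & 0.266 & $=$ & $=$ & 3.02\\
7 & 1.004230 & 0.732 & 1.11 & 1.58 & 10.67\\
10 & 1.046074 & 0.722 & 6.23 & 1.52 & 0.92\\
11 & 1.098640 & 0.277 & 1.46 & $=$ & 1.07\\
12 & 1.072970 & 0.587 & $=$ & 1.22 & 5.98\\
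22 & 1.098640 & 0.582 & 2.39 & 1.19 & 1.46\\
23 & 1.103810 & 0.496 & $=$ & 1.01 & 5.15\\
45 & 1.118777 & 0.333 & $=$ & $=$ & 3.85\\
89 & 1.124752 & 0.141 & $=$ & $=$ & 1.91\\
90 & 1.118777 & 0.674 & 0.74 & 1.35 & 8.17\\
177 & 1.124568 & 0.315 & 2.91 & $=$ & 0.35\\
178 & 1.124752 & 0.284 & $=$ & $=$ & 3.33\\
354 & 1.124568 & 0.632 & 5.68 & 1.26 & 0.565\\
355 & 1.125976 & 0.136 & 0.69 & $=$ & 1.32\\
356 & 1.124752 & 0.570 & $=$ & 1.14 & 6.84\\
709 & 1.125569 & 0.560 & 4.97 & 1.12 & 0.468\\
710 & 1.125976 & 0.272 & 0.70 & $=$ & 1.96\\
711 & 1.125742 & 0.438 & $=$ & 0.87 & 7.25\\
1419 & 1.126036 & 0.460 & 3.73 & 0.92 & 0.47\\
1420 & 1.125976 & 0.545 & 0.83 & 1.09 & 3.33\\
1421 & 1.126202 & 0.224 & $=$ & 0.44 & 8.28\\
2839 & 1.126198 & 0.460 & 2.04 & 0.92 & 1.28\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent\textit{Proof of (F1).}
For $N\ge7$ we have $F_N\ge c-\lambda/6>1$. Together with the first six
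values and $w_N\ge0$, this gives all claims except $F(m)\ge c-\frac1m$. For
$m\in[N,N+1]$ with $N\ge7$,
\[
  c-F(m)\le\frac\lambda{N-1}\le\frac1{N+1}\le\frac1m .
\]
For $m\le4.6$ we have $c-\frac1m<0.91<\alpha$. For $4.6\le m\le7$ we have
$F(m)>0.99>c-\frac17$.

\medskip\noindent\textit{Proof of (F2).}
The claim is clear on $(0,1)$. On $(N,N+1)$,
\[
  m|F'(m)|\le(N+1)\,|F_{N+1}-F_N|,\qquad
  F(m)-mF'(m)=(N+1)F_N-NF_{N+1}.
\]
For $N\le10$ use the table together with $F_8\approx1.021598$ and
$F_9\approx1.034693$. The worst case of both expressions is $N=4$, where
they are about $0.661$ and $0.385$. For $N\ge11$ put
\[
  \rho:=\lambda\,\frac{N+1}{N-1}-\min(w_N,w_{N+1}).
\]
Substituting $F_N=c-w_N/(N-1)$ shows that the first expression is at most
$\rho$ and that the second is at least $c-\rho$. For $11\le N\le88$ we have
$\rho\le0.88-0.14$. For $N\ge89$ we have
$\rho\le\frac{11}{15}\cdot\frac{90}{88}=\frac34$. Finally,
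$c-\frac34>\theta$.

\medskip\noindent\textit{Proof of (F4).}
We first show that
\begin{equation}\label{eq:trans}
  F_{N'}\ge F_N+e(N,N'),\quad\text{or equivalently}\quad
  w_{N'}\le v(N,N').
\end{equation}
For $N\in\cT$ this is read from Table~\ref{tab:F}, with $w_{N'}=\lambda$
for ordinary $N'$ and $w_{N'}=0$ for $N'\in\cC$. For ordinary $N$,
\eqref{eq:g2} gives
\[
  F_{N'}-F_N\ge\frac\lambda{N-1}-\frac\lambda{2N-2}
  >\frac\lambda{2N-1}\ge e(N,N').
\]
Now let $2840\cdot2^i<N<2843\cdot2^i$. Then $N'\in\cC$, so $F_{N'}=F_N=c$.
The numbers $N\pm1$ are at least $2840\cdot2^i$, which exceeds their value
$\nu=2^{i+12}\ln2$ in \eqref{eq:D}. Hence
\[
  D_{N\pm1}\ge2^iD_{2840}>1.9\cdot10^{-4}>\frac\lambda{5681}\ge g(N\pm1,N),
\]
and so $e(N,N')\le0$. This proves \eqref{eq:trans}.

Since $\gamma(N,N)=-D_N\le0$, \eqref{eq:trans} gives (F4) for integral
$\beta$. Between consecutive integers, $\gamma(j,\beta)$ is convex in
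$\beta$ and $F(j+\beta)-F(\beta)$ is affine. So (F4) holds in general.

\medskip\noindent\textit{Proof of (F3).}
For $m\le2$ the claim follows from (F1). The function $F(2m)-F(m)$ is
affine between consecutive multiples of $\frac12$, and it is nonnegative at
the integers by \eqref{eq:trans}. It remains to show that
$2F_{2N+1}\ge F_N+F_{N+1}$ for $N\ge2$. For $N=2$ this is read from the
table. For $N\ge3$ it follows from
\begin{equation}\label{eq:midpoint}
  w_{2N+1}\le w_N+w_{N+1},
\end{equation}
because $2(c-F_{2N+1})=w_{2N+1}/N$, while
$(c-F_N)+(c-F_{N+1})\ge(w_N+w_{N+1})/N$.

Inequality \eqref{eq:midpoint} holds whenever its right side is at least
$\lambda$, and in particular if $N$ or $N+1$ is ordinary. If both lie in
$\cC$, then so does $2N+1$, and both sides vanish. No element of $\cT$ is
adjacent to an element of $\cC$. If both lie in $\cT$, the table shows that
the right side exceeds $\lambda$ except for $N=5,177,355,710$. For these
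four values it is at least $0.58$, $0.59$, $0.70$, $0.71$, while the left
side is below $0.28$, $0.14$, $0.44$, $0.23$, respectively. \qed

\end{document}
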